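# Cube-Root Dynamic Regret in Monotone Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

When all players of a smooth monotone game run the accelerated optimistic gradient (AOG) algorithm of Cai and Zheng, each has $O(\log T)$ dynamic regret. The hidden constant contains the diameter of the joint action space, so this individual guarantee grows like $\sqrt N$ with the number of players. We determine how much of this growth is necessary. Up to logarithmic factors, the optimal individual dynamic regret of deterministic learning is
$$\min\{N^{1/3},\sqrt T\}.$$
An uncoupled no-regret algorithm attains this bound, and a central coordinator who sees all feedback cannot beat it. We also show that AOG really suffers $\Omega(\sqrt N)$, and that any deterministic last-iterate guarantee $C/t$ on the individual gaps requires $C=\Omega(\sqrt N/\log N)$. The optimal dynamic regret therefore cannot be obtained by summing such a rate.

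## 1 Introduction

A player's *dynamic regret* is the total amount she would have saved by best responding in every round. It is linear against an adversary, but can be small when the other players are also learning. Cai and Zheng (2023) proved that AOG has the optimal $O(1/t)$ last-iterate rate in smooth monotone games. Summing this rate gave them $O(\log T)$ individual dynamic regret, and they asked for the optimal bound.

Their proof charges each player for the residual of the entire action profile. If $N$ players have action sets of diameter one, it gives $O(\sqrt N\log T)$, which says nothing for the first $\sqrt N$ rounds. This could be slack in the analysis, since one player might bear only her share of the residual. It could also be real, since small adjustments by many players can add up to a large change in one player's gradient. We ask:

> *How much dynamic regret must one player suffer because $N-1$ others are learning at the same time?* $\quad(*)$

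### 1.1 Our Contributions

We fix the smoothness of the game, the diameter of each action set, and the bound on each player's gradient. The dimension is unrestricted.

**Main contribution.** We answer $(*)$ up to logarithmic factors.

- **Upper bound.** An uncoupled algorithm gives every player dynamic regret $O(\min\{N^{1/3},\sqrt T\}\log^2(NT))$, simultaneously for all $T$ (Theorem 1). A standard safeguard makes it no-regret against adversaries.
- **Lower bound.** For every deterministic algorithm, even a centralized one that knows $T$, there is a game in which some player has dynamic regret $\Omega(\min\{(N/\log^2N)^{1/3},\sqrt T\})$ (Theorem 2).

In particular, when $N$ is a large enough polynomial in $T$, the optimal dynamic regret is $\widetilde\Theta(\sqrt T)$.

**Separation from last-iterate convergence.** The factor $\sqrt N$ in AOG's rate is necessary up to $\log N$, even if only individual gaps are measured (Theorem 3). AOG itself has dynamic regret $\Omega(\sqrt N)$ in a bilinear game (Proposition 1).

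| Algorithm | Individual dynamic regret |
|---|---|
| Optimistic gradient (Cai et al., 2022) | $O(\sqrt{NT})$ |
| AOG (Cai and Zheng, 2023) | $O(\sqrt N\log T)$ |
| **Algorithm 1** | $\widetilde O(\min\{N^{1/3},\sqrt T\})$ |
| **Every deterministic algorithm** | $\widetilde\Omega(\min\{N^{1/3},\sqrt T\})$ |

**Technique.** The profile may have to travel a distance $\sqrt N$, but one round costs a player at most one, however far the others jump. We make $O(m)$ jumps per accuracy level, predict each landing point, and correct the prediction with AOG. Along an anchored proximal trajectory the prediction errors sum to $O(\sqrt{N/m})$. Balancing $m$ against $\sqrt{N/m}$ gives the cube root. For the lower bound, we force a population to discover $m$ directions in sequence and make each discovery cost a constant, even if the population moves very slowly.

## 2 Preliminaries

Player $i\in[N]$, with $N\ge2$, has a compact convex action set $\mathcal X^i$ and a loss $\ell^i$ that is convex in her own action. Let $\mathcal X=\prod_i\mathcal X^i$, $V^i=\nabla_{x^i}\ell^i$ and $V=(V^1,\dots,V^N)$. The game is *monotone* if $\langle V(x)-V(x'),x-x'\rangle\ge0$ on $\mathcal X$. Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $N_{\mathcal X}$ is the normal cone.

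**Definition 1.** A monotone game is *normalized* if every $\mathcal X^i$ has diameter at most $1$, $V$ is $1$-Lipschitz, and $\|V^i(x)\|\le1$ for all $i$ and $x$.

If these three quantities are $D,L,G$, rescaling normalizes the game and divides all regrets by $D\max\{LD,G\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

### 2.1 Gaps and Regret

Define
$$\Delta^i(x)=\ell^i(x)-\min_{x'\in\mathcal X^i}\ell^i(x',x^{-i}),\qquad \mathrm{Gap}^i(x)=\max_{x'\in\mathcal X^i}\langle V^i(x),x^i-x'\rangle .$$
In a normalized game, $0\le\Delta^i\le\mathrm{Gap}^i\le1$. In round $t$ the profile $x_t$ is played, and player $i$ observes $\ell^i(x_t)$ and $V^i(x_t)$. Her dynamic regret is $\mathrm{DReg}^i(T)=\sum_{t\le T}\Delta^i(x_t)$.

An algorithm is *uncoupled* if each player uses only her own feedback. A *centralized* algorithm chooses $x_t$ from everyone's past feedback. Both may know $N$.

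### 2.2 Regularized Games

The tangent residual of an operator $W$ is $r_W(x)=\min_{c\in N_{\mathcal X}(x)}\|W(x)+c\|$. Starting from $x_1$ and $g_{1/2}=0$, AOG plays $x_{s+1/2}$, observes $g_{s+1/2}=W(x_{s+1/2})$, and follows
$$x_{s+1/2}=\Pi\Big[x_s-\eta g_{s-1/2}+\tfrac{x_1-x_s}{s+1}\Big],\qquad x_{s+1}=\Pi\Big[x_s-\eta g_{s+1/2}+\tfrac{x_1-x_s}{s+1}\Big].$$

**Lemma 1** (Cai and Zheng, 2023, Theorem 6). *There is an absolute constant $C_0\ge1$ such that, in a monotone game with $L$-Lipschitz operator $W$ and Nash equilibrium $p$, AOG with $\eta=1/(3L)$ satisfies*
$$r_W(x_{s+1/2})\le \frac{C_0}{s}\max\{r_W(x_1),\,L\|x_1-p\|\}\qquad(s\ge2).$$

Adding $\|x^i-y^i\|^2/(2\lambda)$ to each loss of a normalized game gives the operator $W(x)=V(x)+(x-y)/\lambda$. Its unique equilibrium $p=J_\lambda(y)$ is characterized by $y-p\in\lambda(V+N_{\mathcal X})(p)$. Monotonicity gives firm nonexpansiveness:
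$$\|J_\lambda(y)-J_\lambda(y')\|^2\le\langle J_\lambda(y)-J_\lambda(y'),\,y-y'\rangle. \tag{1}$$
For $x,y\in\mathcal X$ we also have
$$\|x-J_\lambda(y)\|\le\lambda\, r_W(x),\qquad \mathrm{Gap}^i(x)\le r_W(x)+1/\lambda. \tag{2}$$
The first inequality follows from $(1/\lambda)$-strong monotonicity. The second uses $\|x^i-y^i\|\le1$ and $\langle c^i,x^i-x'\rangle\ge0$ for $c\in N_{\mathcal X}(x)$ and $x'\in\mathcal X^i$. Note that the bias $1/\lambda$ does not depend on $N$.

## 3 Learning by Predicted Jumps

Let $m=\lceil N^{1/3}\rceil$, $\gamma=1/m$ and $R=\sqrt N$. Both the diameter of $\mathcal X$ and $\|V\|$ are at most $R$.

The subroutine $\mathrm{Solve}(\lambda,y,q)$ approximates $J_\lambda(y)$ from a guess $q\in\mathcal X$. With $W$ as above and $L=1+1/\lambda$, it repeats the following block $\lceil3\log_2m\rceil$ times and then returns $q$.

1. Play $q$, and set $x_1=\Pi[q-W(q)/L]$.
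2. Run AOG on $W$ from $x_1$, with $\eta=1/(3L)$, for $S=\lceil12C_0(1+\lambda)\rceil$ rounds.
3. Replace $q$ by the last profile played.

**Algorithm 1.** Fix any profile $a\in\mathcal X$.

- *Warm-up.* For each $\lambda=1,2,4,\dots$ with $\lambda\le m$, call $\mathrm{Solve}(\lambda,a,a)$ and then play its output for $\lambda^2$ rounds.
- *Main loop.* Set $\bar x_0=a$. For $\lambda=\gamma,2\gamma,4\gamma,\dots$, run the following *epoch*. Set $\bar x_{-1}=\bar x_0$, and for $k=0,\dots,2m-1$ compute
$$\bar x_{k+1}=\mathrm{Solve}\big(\lambda,\ (1-\gamma)\bar x_k+\gamma a,\ \Pi[2\bar x_k-\bar x_{k-1}]\big).$$
The point $\bar x_{2m}$ is the next epoch's $\bar x_0$.

The schedule is fixed in advance and every operation splits across players. Hence the algorithm is uncoupled.

## 4 Dynamic Regret in Monotone Games

**Theorem 1** (Cube-Root Dynamic Regret). *If all players of a normalized game follow Algorithm 1, then for every $i$ and $T\ge1$,*
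$$\mathrm{DReg}^i(T)\le\sum_{t\le T}\mathrm{Gap}^i(x_t)=O\big(\min\{N^{1/3},\sqrt T\}\log^2(NT)\big).$$

**Remark 1** (Adversarial regret). A player can compute her own gaps, and can switch to online gradient descent (Zinkevich, 2003) once their sum exceeds the bound of Theorem 1. This never happens in self-play. Against arbitrary convex losses with gradients of norm at most one, her external regret is at most that bound plus $O(\sqrt T)$.

**Remark 2** (Very long horizons). Suppose everyone switches to AOG at round $\lceil\exp(N^{1/6})\rceil$. Then Theorem 1 and AOG's bound $O(\sqrt N\log T)$ both hold for all $T\ge2$, and play eventually converges at AOG's rate.

**A sketch of the proof.** Up to logarithms, a call to Solve costs a player one plus the error of the guess (Lemma 2). Firm nonexpansiveness makes the second differences of the exact proximal trajectory square-summable, so linear extrapolation gives good guesses (Lemma 3).

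### 4.1 Proof of Theorem 1

**Lemma 2.** *Let $y,q\in\mathcal X$ and $\rho=\|q-J_\lambda(y)\|$. Then $\mathrm{Solve}(\lambda,y,q)$ lasts $\Theta((1+\lambda)\log N)$ rounds, and its output $x$ satisfies*
$$\|x-J_\lambda(y)\|\le\lambda\, r_W(x)\le\gamma^3R\le1.$$
*Each player's gaps during the call sum to $O(\log N+\rho\log(2+\lambda))$.*

*Proof.* Put $p=J_\lambda(y)$ and consider the first block. Since $p=\Pi[p-W(p)/L]$, we have $\|x_1-p\|\le2\rho$. Since $L(q-x_1)-W(q)\in N_{\mathcal X}(x_1)$,
$$r_W(x_1)\le2L\|q-x_1\|\le6L\rho.$$
By Lemma 1, the residual in AOG's round $s\ge2$ is at most $6C_0L\rho/s$. As $S\ge12C_0\lambda L$, the block ends with $\lambda r_W\le\rho/2$. By (2), the distance to $p$ is then at most $\rho/2$. Iterating and using $\rho\le R$ proves the accuracy claim.

If $\lambda\le1$, the call has $O(\log N)$ rounds, each costing at most one. If $\lambda>1$, then $L\le2$. By (2), a block that starts at distance $\rho'$ costs at most $2+S/\lambda+12C_0\rho'\ln S$. The starting distances sum to at most $2\rho$. ∎

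**Lemma 3.** *In an epoch with parameter $\lambda$, let $\Phi(x)=J_\lambda((1-\gamma)x+\gamma a)$ and $\rho_k=\|\Pi[2\bar x_k-\bar x_{k-1}]-\Phi(\bar x_k)\|$. Then $\sum_{k=0}^{2m-1}\rho_k=O(R/\sqrt m)$.*

*Proof.* We show along the way that every epoch starts with
$$\|\Phi(\bar x_0)-\bar x_0\|\le10\gamma R. \tag{3}$$
For the first epoch, this follows from $a=J_\gamma(a+\gamma V(a))$ and (1).

Assume (3). Define the exact trajectory by $p_0=\bar x_0$ and $p_{k+1}=\Phi(p_k)$, and put $v_k=p_k-p_{k-1}$. The map $\Phi$ is a $(1-\gamma)$-contraction and each call has error at most $\gamma^3R$. Hence $\|\bar x_k-p_k\|\le\gamma^2R$.

By (1), $\|v_{k+1}\|^2\le(1-\gamma)\langle v_{k+1},v_k\rangle$. Therefore
$$\|v_{k+1}\|\le(1-\gamma)\|v_k\|,\qquad \|v_{k+1}-v_k\|^2\le\|v_k\|^2-\|v_{k+1}\|^2 .$$
We have $\rho_0=\|v_1\|$ and $\rho_k\le\|v_{k+1}-v_k\|+4\gamma^2R$ for $k\ge1$. Cauchy–Schwarz and telescoping give
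$$\sum_k\rho_k\le(1+\sqrt{2m})\|v_1\|+8\gamma R=O(R/\sqrt m).$$

It remains to prove (3) for the next epoch, whose map we call $\Phi'$. Since $m\ge2$, we have $\|v_{2m}\|\le e^{-3/2}\|v_1\|\le2.5\gamma R$. Put $p=p_{2m}$ and $g=\gamma(a-p_{2m-1})-v_{2m}$. Then $g\in\lambda(V+N_{\mathcal X})(p)$ and $\|g\|\le3.5\gamma R$. Thus $p=J_{2\lambda}(p+2g)$, while $\Phi'(p)=J_{2\lambda}(p+\gamma(a-p))$. It follows that $\|\Phi'(p)-p\|\le8\gamma R$. Replacing $p$ by $\bar x_{2m}$ adds at most $2\gamma^2R\le\gamma R$. ∎

*Proof of Theorem 1.* In warm-up stage $\lambda$, the call has $O(\lambda\log N)$ rounds. By (2) and Lemma 2, each of the next $\lambda^2$ rounds costs at most $2/\lambda$. A stage that has begun by round $T$ has $\lambda\le\min\{m,2\sqrt T\}$. So the warm-up costs $O(\min\{m,\sqrt T\}\log N)$.

An epoch that has begun by round $T$ has $\lambda=O(T)$, so there are $O(\log(NT))$ such epochs. By Lemmas 2 and 3 and $R/\sqrt m\le m$, each costs $O(m\log(NT))$. Finally, the main loop starts after more than $m^2/4$ rounds, so it contributes only when $m\le2\sqrt T$. ∎

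## 5 A Matching Lower Bound

**Theorem 2** (Lower Bound). *Let $N\ge2306$ and $T\ge4$. For every deterministic centralized algorithm there is a normalized $N$-player game in which*
$$\max_i\mathrm{DReg}^i(T)=\Omega\big(\min\{(N/\log^2N)^{1/3},\sqrt T\}\big).$$

**A sketch of the proof.** Two large teams must discover $m$ hidden directions. Until they do, their average member pays $\Omega(1/m)$ per round. To discover the next direction, they must move an aggregate coordinate across an interval of length $O(\log m)$.

Along this interval we place small zero-sum games, called *stations*, between two additional players. A station of length $p$ takes $p$ visits to learn and costs $\Omega(1/p)$ per visit until then. Lengths halve from one station to the next, and neighbouring stations overlap. Thus a station cannot be learned cheaply by barely activating it, because its neighbour is then charging a comparable price.

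### 5.1 Teams and Hidden Coordinates

Teams $P_0$ and $P_1$ have $n$ players each, with actions in the unit ball of $\mathbb R^d$. For orthonormal vectors $e_1,e_2,\dots$, put
$$u_j=n^{-1/2}\sum_{i\in P_{j\bmod2}}\langle e_j,x^i\rangle .$$
The map $x\mapsto u$ has orthonormal rows, so $\|u\|\le\sqrt{2n}$. In our games a player $i\in P_b$ has gradient $V^i=n^{-1/2}\sum_{j\equiv b}F_je_j$ for some vector $F$. Monotonicity and Lipschitz continuity can therefore be checked in the hidden coordinates.

**Lemma 4.** *Suppose $F=F^0(u)+E$, where $F^0$ is monotone and has a zero $u^*$ with $\|u^*\|\le\sqrt n/2$. Then*
$$\sum_{i\in P_0\cup P_1}\mathrm{Gap}^i\ge\sqrt n\,\big(\tfrac12\|F^0(u)\|-3\|E\|\big).$$

*Proof.* On the unit ball, $\mathrm{Gap}^i=\langle V^i,x^i\rangle+\|V^i\|$. So the sum is at least $\langle F,u\rangle+\sqrt n\|F\|$. Now use $\langle F^0(u),u\rangle\ge\langle F^0(u),u^*\rangle\ge-\frac{\sqrt n}2\|F^0(u)\|$ and $\|u\|\le\sqrt{2n}$. ∎

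### 5.2 The Hard Game

Fix an integer $K\ge3$. In this section, set
$$m=2^{K-2},\qquad n=16m^3K^2,\qquad d=6m^2,\qquad\kappa=10^{-4}.$$
For $u\in\mathbb R^m$, define
$$F_j^0(u)=u_j-\phi_j,\qquad\phi_1=2mK,\qquad\phi_j=(u_{j-1}-K)_+\quad(j\ge2).$$

A *station* is a pair $s=(j,k)$ with $1\le j<m$ and $2\le k\le K$. Its length is $p_k=2^{K-k}$. Let $I_k=\{k\}$ for $k<K$ and $I_K=[K,\infty)$, and put
$$h_s(u)=\operatorname{dist}(u_j,I_k)^2+\sum_{l>j}(u_l)_+^2,\qquad\chi_s(u)=(1-h_s(u))_+^2 .$$
The station is *active* if $\chi_s>0$. This requires $u_j>1$ and $u_l<1$ for all $l>j$. Hence all active stations share the same $j$, and at most two are active. At an inactive station both $\chi_s$ and $\nabla\chi_s$ vanish.

Two more players, $Y$ and $Z$, act in the unit ball. For orthonormal vectors $f_{s,l}$ with $1\le l\le p_k$, put $y_{s,l}=\langle f_{s,l},x^Y\rangle$ and $z_{s,l}=\langle f_{s,l},x^Z\rangle$. Define
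$$r_s=\Big(z_{s,1}-\tfrac1{2\sqrt{p_k}},\ z_{s,2}-z_{s,1},\ \dots,\ z_{s,p_k}-z_{s,p_k-1}\Big),$$
$$q_s=\langle y_s,r_s\rangle+\|r_s\|^2,\qquad\Psi=\sum_s\chi_s(u)\,q_s .$$
Note that $\|r_s\|\le5/2$ and $|q_s|\le9$. The losses are
$$\ell^Z=\kappa\Psi,\qquad\ell^Y=-\kappa\Psi,\qquad\ell^i=\sum_{j\equiv b}\big(\tfrac12u_j^2-u_j\phi_j\big)+\kappa\Psi\quad(i\in P_b).$$
Since $\phi_j$ depends only on the other team, the teams have $F=F^0+\kappa\nabla_u\Psi$.

**Lemma 5.** *The map $F^0$ and the game are monotone. The game's Lipschitz constant and individual gradients are $O(1)$. Moreover, $\|\kappa\nabla_u\Psi\|\le0.01$, and $F$ is $3$-Lipschitz in $u$.*

*Proof.* In hidden coordinates the operator is $(F^0+\kappa\nabla_u\Psi,\,-\kappa\nabla_y\Psi,\,\kappa\nabla_z\Psi)$, on the convex set $\|y\|,\|z\|\le1$. It is locally Lipschitz, so it suffices to examine its Jacobian almost everywhere.

Take a direction $\xi$ for $u$, and let $\xi^\circ$ be its restriction to the coordinates with $u_l<K$. Then
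$$\langle\xi,\nabla F^0\xi\rangle=\|\xi\|^2-\sum_{j<m:\,u_j>K}\xi_j\xi_{j+1}\ge\tfrac12\|\xi^\circ\|^2. \tag{4}$$

At an active station, $h_s<1$, and $h_s$ is locally a sum of terms $(u_l-\text{const})^2$ over distinct coordinates with $u_l<K$. Its derivatives along $\xi$ thus satisfy $|h_s'|\le2\|\xi^\circ\|$ and $0\le h_s''\le2\|\xi^\circ\|^2$. Consequently,
$$|\chi_s'|\le4\sqrt{\chi_s}\,\|\xi^\circ\|,\qquad|\chi_s''|\le8\|\xi^\circ\|^2. \tag{5}$$

Take also a direction for $z$, and let $\omega$ be the derivative of $r_s$ along it. Then $|q_s'|\le6\|\omega\|$ and $q_s''=2\|\omega\|^2$. Along the joint direction,
$$(\chi_sq_s)''\ge-72\|\xi^\circ\|^2-48\sqrt{\chi_s}\,\|\xi^\circ\|\|\omega\|+2\chi_s\|\omega\|^2\ge-360\|\xi^\circ\|^2 .$$
In the quadratic form of the Jacobian, the mixed terms involving $y$ cancel, and $\Psi$ is affine in $y$. By (4), the form is at least $(\frac12-720\kappa)\|\xi^\circ\|^2\ge0$. This proves monotonicity, and with it the convexity of each loss in the player's own action.

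Since at most two stations are active, (5) gives $\|\nabla_u\Psi\|\le72$ and $\|\nabla_u^2\Psi\|\le144$. The other first and second derivatives of $\Psi$ are likewise $O(1)$ in norm. Also, $F^0$ is $2$-Lipschitz. Finally, a team member's gradient has norm at most $(2\sqrt{2n}+2mK+1)/\sqrt n=O(1)$. ∎

**Lemma 6.** *At any profile, the following hold.*

*(a) If $u_m=0$, then the average of $\Delta^i$ over $P_0\cup P_1$ is at least $1/(30m)$.*

*(b) If $z_{s,p_k}=0$ for a station $s=(j,k)$, then $\Delta^Y+\Delta^Z\ge\kappa\chi_s/(2p_k)$.*

*Proof.* (a) The vector $u_j^*=2mK-(j-1)K$ is a zero of $F^0$ with norm at most $2m^{3/2}K=\sqrt n/2$. We have $u_1=2mK+F_1^0$ and $u_j\ge u_{j-1}-K+F_j^0$. So $u_m=0$ forces $\sum_j|F_j^0|\ge mK$, and hence $\|F^0\|\ge K\sqrt m$. By Lemmas 4 and 5, the average gap is at least
$$\frac{K\sqrt m/2-0.03}{2\sqrt n}\ge\frac1{20m}.$$
A team member's gradient is $(3/n)$-Lipschitz in her own action. Moving to the point that attains her gap therefore shows $\Delta^i\ge\mathrm{Gap}^i-6/n$. Since $6/n\le1/(96m)$, part (a) follows.

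(b) We have $\Delta^Y+\Delta^Z=\kappa\big(\max_{y'}\Psi(u,y',z)-\min_{z'}\Psi(u,y,z')\big)$. Player $Z$ can make $r$ vanish at every active station with a vector of norm at most $1/\sqrt2$, so the minimum is at most zero. Player $Y$ can align her whole action with $r_s$, so the maximum is at least $\chi_s\|r_s\|$. The $p_k$ entries of $r_s$ sum to $-1/(2\sqrt{p_k})$, so $\|r_s\|\ge1/(2p_k)$. ∎

### 5.3 Proof of Theorem 2

Choose the largest $K\ge3$ with $m^2\le T$ and $2n+2\le N$. Give any remaining players zero losses. Then $m=\Omega(\min\{(N/\log^2N)^{1/3},\sqrt T\})$. By Lemma 5, normalizing loses only a constant factor. It thus suffices to force regret $\Omega(m)$ in the first $m^2$ rounds.

**The adversary.** We choose the hidden vectors during play. In each round we see the actions, fix some vectors, and then return the feedback. A new vector is chosen orthogonal to all vectors already fixed. It is also chosen orthogonal to both team sums and to the actions of $Y$ and $Z$ in every round so far. There are at most $2m^2$ vectors and $4m^2$ further constraints, so $d=6m^2$ suffices. As a result, a hidden coordinate is zero in every round up to and including the one in which its vector is fixed.

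Fix $e_1$ in advance, and proceed in phases $j=1,\dots,m-1$. In each round of phase $j$:

1. For each active station $s=(j,k)$, fix the next vector in the list $f_{s,1},\dots,f_{s,p_k}$.
2. If some list has just been completed, fix $e_{j+1}$ and all remaining vectors of the stations $(j,\cdot)$, and end the phase.

After round $m^2$, fix all remaining vectors by the same rule.

**Consistency.** The losses depend only on the hidden coordinates, whose values are known. We check that the gradients in phase $j$ involve only fixed vectors.

Since $u_l=0$ for $l>j$, all stations $(j',k)$ with $j'>j$ are inactive, and $\partial\Psi/\partial u_l=0$ for $l>j$. Thus $F_l=0$ for $l>j+1$, and $F_{j+1}\ne0$ only if $u_j>K$. In that case station $(j,K)$ is active. It has length one, so $e_{j+1}$ is fixed in the same round.

When a station $(j,k)$ is active for the $l$-th time, $y_s$ and $z_s$ are supported on their first $l-1$ coordinates. Its gradients are then supported on the first $l$ coordinates, whose vectors are fixed. The vectors of earlier phases' stations are all fixed. Hence all feedback agrees with the final game.

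**The cost of a phase.** Let $c_t$ be $\Delta^Y(x_t)+\Delta^Z(x_t)$ plus the average of $\Delta^i(x_t)$ over the teams. Then $\sum_{t\le m^2}c_t\le3\max_i\mathrm{DReg}^i(T)$.

Throughout phase $j$, including its last round, we have $u_m=0$, and the last $z$-coordinate of every station $(j,\cdot)$ is zero. Suppose station $(j,k)$ ends the phase. It was then active in $p_k$ rounds of the phase.

- If $k=2$, then $p_k=m$. By Lemma 6(a), these rounds cost at least $1/30$ in total.
- If $k\ge3$, then $u_j>k-1\ge2$ in each of these rounds. So some $k'\ge k-1$ has $\operatorname{dist}(u_j,I_{k'})\le1/2$. This gives $\chi_{(j,k')}\ge9/16$ and $p_{k'}\le2p_k$. By Lemma 6(b), each of these rounds costs at least $\kappa/(8p_k)$.

Every completed phase therefore costs at least $\kappa/8$. If all phases are completed within $m^2$ rounds, the total cost is at least $\kappa(m-1)/8$. Otherwise Lemma 6(a) applies in all $m^2$ rounds, and the total is at least $m/30$. ∎

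## 6 Last-Iterate Convergence and the Number of Players

AOG guarantees $\mathrm{Gap}^i(x_t)=O(\sqrt N/t)$. One might hope to derive Theorem 1 by improving this to $\widetilde O(N^{1/3}/t)$ with logarithms only in $N$. The next theorem rules that out.

**Theorem 3** (Last-Iterate Lower Bound). *Suppose a deterministic centralized algorithm guarantees $\max_i\mathrm{Gap}^i(x_t)\le C/t$ for all $t\ge1$ in every normalized game with $N\ge3$ players. Then $C=\Omega(\sqrt N/\log N)$.*

*Proof.* The games below are normalized up to absolute constants. After changing $C$ by a constant factor, we may assume that the guarantee applies to them and that $C\ge2$ is an integer.

*The teams must travel far.* Take teams of size $n=\lfloor(N-1)/2\rfloor$ with $2C$ hidden coordinates, in dimension $d=6C$. Let $F_j^0=u_j-u_{j-1}$, where $u_0=\alpha:=\sqrt{n/(8C)}$ is a constant. This map is monotone, it comes from losses as in Section 5.2, and its zero $(\alpha,\dots,\alpha)$ has norm $\sqrt n/2$. Add a player with action $w\in[-1,1]$ and loss $w^2/2$.

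For $t\le2C$, fix $e_t$ in round $t$, orthogonal to the earlier vectors and to all team sums so far. Then $h(u)=C^{-1/2}\sum_{j>C}u_j$ is zero in the first $C$ rounds. In round $T=32C^2$, the guarantee and Lemma 4 give $\|F^0\|\le4\sqrt nC/T$. Hence $|u_j-\alpha|\le\sqrt{2C}\|F^0\|\le\alpha/2$ for all $j$, and so $h\ge\sqrt n/6$.

*They must travel slowly.* Let $H_t$ be the largest value of $h$ in the first $t$ rounds. Fix $t>C$, put $\psi(h)=\min\{(h-H_{t-1})_+,1\}$, and choose $\sigma\in\{\pm1\}$ with $\sigma w_t\le0$. Modify the game by adding $\int_0^{h(u)}\psi$ to the teams' losses and $-\sigma w\psi(h(u))$ to the extra player's loss.

The map $(h,w)\mapsto(\psi(h),\,w-\sigma\psi(h))$ is monotone, because $\psi$ is nondecreasing and $1$-Lipschitz. Indeed, its increments satisfy
$$\delta\psi\,\delta h+(\delta w)^2-\sigma\,\delta\psi\,\delta w\ge(\delta\psi)^2+(\delta w)^2-|\delta\psi\,\delta w|\ge0.$$
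So the modified game is monotone. Its feedback before round $t$ is unchanged, so the algorithm plays the same $x_t$. There the extra player's gap is at least $\psi(h)=\min\{H_t-H_{t-1},1\}$. Since $C/t<1$, we get $H_t-H_{t-1}\le C/t$.

Summing over $C<t\le T$ gives $\sqrt n/6\le H_T\le C\ln(32C)$. ∎

The loss of $\sqrt N$ also occurs in AOG's actual dynamic regret. The proof is in Appendix A.

**Proposition 1.** *For $N\ge10$, there are a normalized game with scalar actions and bilinear losses, an initial profile, and a horizon $T=O(N)$ for which AOG with $\eta=1/3$ has $\max_i\mathrm{DReg}^i(T)=\Omega(\sqrt N)$.*

## 7 Related Work

**Dynamic regret in games.** The closest work is Cai and Zheng (2023), whose algorithm is our subroutine. Earlier, Cai et al. (2022) proved a last-iterate rate for optimistic gradient that implies $O(\sqrt T)$ dynamic regret. Anagnostides et al. (2023) obtain $O(\log T)$ in two-player zero-sum games under two-point feedback. For zero-sum polymatrix games with bounded payoffs, where player $i$ has $d_i$ actions, Cai et al. (2025) obtain $O(N\sum_i\log d_i\cdot\log T)$. They also stress that a guarantee for one prescribed round gives no dynamic regret bound. We know of no earlier lower bound on dynamic regret in terms of $N$ for this class.

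**Anchoring and extrapolation.** Anchoring is due to Halpern (1967), and Diakonikolas (2020) combined it with approximate resolvents. An extrapolated inexact Halpern iteration underlies the higher-order method of H. Zhang et al. (2026) for monotone variational inequalities. X. Zhang et al. (2026) and Jiang and Yoon (2026) give related optimal methods. Lemma 3 is a constant-anchor version of this idea, which we do not claim as new. Those works count higher-order oracle calls. We use the idea to control one player's loss over every gradient query.

**Oracle lower bounds.** Choosing hidden directions during play is the resisting-oracle method of Nemirovski and Yudin (1983). Ouyang and Xu (2021) use linear chains like our $r_s$. The relation between $m$ steps and distance $m^{3/2}$ also appears in ball-oracle complexity (Carmon et al., 2020) and in the higher-order lower bound of Chen et al. (2026). A query count alone does not give Theorem 2, since cautious queries can cost almost no regret. The overlapping stations are our device for making every discovery costly.

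## 8 Conclusion and Discussion

The optimal individual dynamic regret of deterministic learning in normalized $N$-player monotone games is $\widetilde\Theta(\min\{N^{1/3},\sqrt T\})$, and uncoupled no-regret learners attain it. Our bounds do not determine the logarithmic factors. Theorems 2 and 3 use action sets whose dimension grows with the instance, and they do not cover randomized algorithms.

**Open Question:** Can one algorithm have $\widetilde O(N^{1/3})$ individual dynamic regret and individual gaps $\widetilde O(\sqrt N/t)$ in every round?

## Appendix A: Square-Root Dynamic Regret of AOG

*Proof of Proposition 1.* We make two players resonate with two teams of size $n=\lfloor(N-2)/2\rfloor$.

**The game.** All actions lie in $[-1,1]$. Let the real and imaginary parts of $u\in\mathbb C$ be the two team sums divided by $\sqrt n$. Let those of $w\in\mathbb C$ be the actions of the two other players. For a small absolute constant $c>0$, put
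$$\rho=\frac{\sqrt n}2\ge1,\qquad\theta=\frac c\rho,\qquad\beta=\frac\theta{8\rho},\qquad M=\mathrm i\begin{pmatrix}\theta&\beta\\\beta&\theta\end{pmatrix}.$$
In the coordinates $z=(u,w)$, let the game's operator be $3Mz$, so that $\eta V=M$. The matrix $M$ is skew-Hermitian with $\|M\|\le2\theta$. So the game is monotone, and $e^{-sM}$ is an isometry.

Real parts of $Mz$ depend only on imaginary parts of $z$, and conversely. Hence the losses $\ell^i=x^iV^i$ are bilinear, and $\Delta^i=\mathrm{Gap}^i$. Halving the action sets and the initial profile normalizes the game and divides regrets by four.

Start the first team at $1/2$ and everyone else at $0$, so $z_1=(\rho,0)$. Teammates always play equal actions. We analyse AOG without projections for $t\le1/\beta$ and then check that it stays feasible.

**A reference trajectory.** Let $\zeta_t=\frac1t\int_0^te^{-sM}z_1\,ds$. Then
$$\|\zeta_t\|\le\rho,\qquad\|\zeta_t-z_1\|\le\theta\rho t,\qquad M\zeta_t=(z_1-e^{-tM}z_1)/t.$$
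The second coordinate of $e^{-sM}z_1$ is $-\mathrm i\rho e^{-\mathrm i\theta s}\sin\beta s$. Integration by parts gives the first bound below, and $\beta t\le1$ gives the second:
$$|(\zeta_t)_2|\le\frac{2\rho\beta}\theta=\frac14,\qquad|(M\zeta_t)_2|=\frac{\rho\sin\beta t}t\ge\frac\theta{16}. \tag{6}$$

**AOG follows the reference.** We claim that $z_t$ and $z_{t+1/2}$ are within $1/100$ of $\zeta_t$. This holds for $t=1$, since $z_{3/2}=z_1$. Suppose it holds up to $t$.

For $s\le t$ we have $\theta\le8\rho/s$, so $\|Mz_s\|$ and $\|Mz_{s+1/2}\|$ are $O(\rho/s)$. The first update of AOG then gives $(s+1)\|z_{s+1/2}-z_s\|=O(\rho)$. With $X_s=sz_s$, the second update reads
$$X_{s+1}=X_s+z_1-(s+1)Mz_{s+1/2}=(I-M)X_s+z_1+O(\theta\rho)=e^{-M}X_s+z_1+O(\theta\rho).$$
The last step uses $\|M^2X_s\|=O(\theta\rho)$.

The sequence $s\zeta_s$ satisfies the same recursion with error $O(\theta\rho)$. Since $e^{-M}$ is an isometry, the errors add, and $\|z_{t+1}-\zeta_{t+1}\|=O(\theta\rho)$. It follows that $\|z_1-z_{t+1}\|=O(\theta\rho t)$, so the first update gives $\|z_{t+3/2}-z_{t+1}\|=O(\theta\rho)$. All these constants are absolute and $\theta\rho=c$. A small enough $c$ therefore closes the induction.

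**The regret.** The iterates satisfy $|u|\le\sqrt n$ and $|w|\le1/2$, so projections have no effect. By (6), the joint gradient of the last two players has norm at least $3(\theta/16-\theta/50)\ge\theta/8$. Both players are at distance at least $1/2$ from the endpoints of $[-1,1]$, so their gaps sum to at least $\theta/16$ in every round. Over $T=\lfloor1/\beta\rfloor=O(N)$ rounds, their regrets sum to at least $\theta/(32\beta)=\rho/4=\Omega(\sqrt N)$. ∎
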